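# Sharp bounds for the scaling floor of a nonmonotone modified BFGS method in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostovari and Amini proved global convergence of a nonmonotone modified BFGS method whose secant term is multiplied by an adaptive factor in $[\tau,1]$. We determine how this guarantee depends on the floor $\tau$ when the factor may take any value in that interval and the objective is bounded below with a Lipschitz gradient. With the dimension, tolerance and problem constants fixed, the method needs $O(\tau^{-3/4})$ iterations, and examples in three variables attain this order. The constant factor $\tau$ needs only $O(\tau^{-1/2})$. In three or more variables, nonincreasing floors $\tau_k$ guarantee $\liminf\|g_k\|=0$ if and only if $\sum\tau_k^{3/4}=\infty$; the counterexample has unbounded iterates. Convergence to a nonstationary point along a path of finite length is possible exactly when $\sum\tau_k^{1/3}<\infty$, even with bounded level sets. The examples are realized by the rule of Ostovari and Amini with a suitable choice of its free parameters, and by the truncated rule of Biggs when the Armijo constant is below $1/3$.

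**Keywords:** Unconstrained optimization, modified BFGS method, adaptive scaling, nonmonotone line search, lower bounds.

**AMS Subject Classification 2020:** 90C53, 90C30, 90C60.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is differentiable and possibly nonconvex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A quasi-Newton method sets $x_{k+1}=x_k+\alpha_kd_k$ with $B_kd_k=-g_k$. It then updates $B_k$ from $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We use the line search of Zhang and Hager [16], which requires
$$f(x_k+\alpha_kd_k)\le C_k+\sigma\alpha_kg_k^Td_k.\tag{2}$$
Here $C_0=f_0$, $Q_0=1$, $0\le\eta_k\le\eta<1$, and
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}.$$

For convex functions, the BFGS method has explicit global rates [9, 10], obtained from the trace and determinant technique of Byrd and Nocedal [5]. Without convexity it can fail, as shown by Dai [7], Mascarenhas [12] and Diao [8]. Li and Fukushima [11] restored convergence by shifting $y_k$.

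Biggs [4], Yuan [15] and Andrei [2] proposed multiplying the secant term by a factor. Amini et al. [1] combined the shift with a constant factor and the search (2). Ostovari and Amini [13], the closest earlier work, made the factor adaptive and bounded it below by a constant $\tau$. They proved $\liminf\|g_k\|=0$, without a rate. Their theorem does not say whether the floor is needed, how small it may be, or what adaptivity costs. The counterexamples above do not answer these questions, because they concern the unshifted update.

In this paper we answer them with matching upper and lower bounds. The main new tool for the upper bounds is an estimate of the sum of the factors by the length of the trajectory. For the lower bounds we prescribe a trajectory and then interpolate it, a strategy also used in [6, 7]. Mascarenhas [12] used Whitney's extension theorem for this purpose.

Section 2 describes the algorithm. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

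## 2 Motivation and algorithm

For constants $\bar C,\mu>0$, the vector of Li and Fukushima is
$$y_k^*=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\Big\}.\tag{3}$$
Given floors $1\ge\tau_0\ge\tau_1\ge\dots>0$, consider the update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*},\qquad\tau_k\le\gamma_k\le1.\tag{4}$$
It preserves positive definiteness, since $s_k^Ty_k^*>0$.

Two rules for $\gamma_k$ are obtained by projecting one of the following numbers onto $[\tau_k,1]$:
$$\frac{s_k^Ty_k}{\|y_k\|^2+\omega_k},\qquad\omega_k>0,\tag{5}$$
$$\frac{6(f_k-f_{k+1}+s_k^Tg_{k+1})}{s_k^Ty_k}-2.\tag{6}$$
The first is used in [2, 13]. The second is the factor of Biggs [4], which we take to be $1$ if $s_k^Ty_k=0$.

**Algorithm 1: Scaled modified BFGS method with floors**

- **Step 0.** Choose $x_0$, $B_0\succ0$ and $\sigma,\rho\in(0,1)$. Put $k=0$.
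- **Step 1.** Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$.
- **Step 2.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (2), and put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** Choose $\gamma_k\in[\tau_k,1]$, apply (4), increase $k$ and return to Step 1.

**Remark 1.** Apart from the stopping test, the method of [13] is Algorithm 1 with rule (5) and $\tau_k\equiv\tau$. Its convergence theorem allows arbitrary $\omega_k>0$. The method of [1] has $\gamma_k\equiv\tau$.

Write $A[z]=z^TAz$ and $H_k=B_k^{-1}$, and put
$$\ell_k=\|s_k\|,\quad v_k=\frac{d_k}{\|d_k\|},\quad c_k=-g_k^Tv_k,\quad\delta_k=c_k\ell_k,\quad a_k=H_k[g_k],\quad m_k=\frac{s_k^Ty_k^*}{\ell_k^2}.$$
Then $c_k=a_k/\|d_k\|$ and $\delta_k=\alpha_ka_k$. The first two terms of (4) form the matrix $\bar B_k=B_k-g_kg_k^T/a_k$, which is positive semidefinite and satisfies $\bar B_ks_k=0$. The inverse BFGS formula can be written as
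$$H_{k+1}[z+\theta y_k^*]=H_k[z]+\theta^2m_k\ell_k^2/\gamma_k\qquad(z\perp s_k,\ \theta\in\mathbb R).\tag{7}$$

Informally, small factors make $H_k$ of size $1/\tau$ along recent steps. If the gradient points in a direction where $H_k$ is still of size one, the steps can be almost orthogonal to it. The update gradually removes such a direction, but one factor equal to $1$ can create another. In our examples each renewal decreases $f$ by about $\tau^{1/2}$ and sustains about $\tau^{-1/4}$ iterations. This is the source of the exponent $3/4$.

## 3 Convergence analysis

We make the following assumptions.

**(i)** The function $f$ is bounded below, and $f_0-\inf f\le\Delta$.

**(ii)** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$.

Fix $N$ such that
$$0<\zeta\le\|g_k\|\le G\qquad(0\le k\le N),\tag{8}$$
and consider indices $k<N$. In this section $\lesssim$ hides constants that depend only on $n,L,\zeta,G,B_0,\sigma,\rho,\eta,\bar C,\mu$. By (3),
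$$\underline m:=\bar C\zeta^\mu\ \le\ t_k,\ m_k,\ \|y_k^*\|/\ell_k\ \le\ \bar CG^\mu+2L.\tag{9}$$

Lemma 1 collects standard properties of the line search, and Lemma 2 is an auxiliary bound on $H_k$. Lemma 3 is the main estimate.

**Lemma 1.** *We have $f_k\le C_k\le f_0$ and $\sum\delta_k\lesssim\Delta$. If $\alpha_k<1$, then $\ell_k\gtrsim c_k$. If $\alpha_k=1$, then $\ell_k\ge a_k/G$.*

*Proof.* As in [16], $Q_k\le1/(1-\eta)$, and $C_{k+1}$ is a convex combination of $C_k$ and $f_{k+1}\le C_k$. Moreover,
$$C_k-C_{k+1}=(C_k-f_{k+1})/Q_{k+1}\ge\sigma(1-\eta)\delta_k.$$
This proves the first two claims. If $\alpha_k<1$, the length $R=\ell_k/\rho$ was rejected, so $-c_kR+LR^2/2>-\sigma c_kR$. If $\alpha_k=1$, then $\ell_k=a_k/c_k$. ∎

**Lemma 2.** *We have $\|H_k\|\lesssim1/\tau_k$, $c_k^2\gtrsim\tau_ka_k$ and $\delta_k\gtrsim\tau_ka_k$.*

*Proof.* Define $\hat H_k[z]=\min_\theta H_k[z+\theta g_k]$. Since $H_kg_k$ is parallel to $s_k$, this equals $H_k[z]$ when $z\perp s_k$. Suppose that $\hat H_k[z]\le\Theta\|z\|^2$ for all $z$, where $\Theta\ge m_k/(\gamma_kt_k^2)$. Given $z$, put
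$$\theta=\frac{s_k^Tz}{\delta_k+t_k\ell_k^2},\qquad w=z+\theta(g_k-t_ks_k).$$
Then $w\perp s_k$, $z+\theta g_{k+1}=w+\theta y_k^*$, and
$$\|z-\theta t_ks_k\|^2=\|z\|^2-\theta^2(2t_k\delta_k+t_k^2\ell_k^2).$$
Hence (7) gives
$$\hat H_{k+1}[z]\le\hat H_k[z-\theta t_ks_k]+\theta^2m_k\ell_k^2/\gamma_k\le\Theta\|z\|^2.$$
By induction, (9) and the monotonicity of the floors, $\hat H_k[z]\lesssim\|z\|^2/\tau_k$.

By (9), every unit vector has the form $z+\theta y_k^*$ with $z\perp s_k$ and $\|z\|+|\theta|\ell_k\lesssim1$. So (7) gives $\|H_{k+1}\|\lesssim1/\tau_k\le1/\tau_{k+1}$.

Finally, $c_k^2=a_k^2/\|d_k\|^2\ge a_k/\|H_k\|$, and Lemma 1 gives $\delta_k\gtrsim\min\{a_k,c_k^2\}$. ∎

**Lemma 3.** *We have*
$$\sum_{k<N}\frac1{a_k}\ \lesssim\ 1+\sum_{k<N}\gamma_k\ \lesssim\ 1+\sum_{k<N}\min\{1,\ell_k\}.$$

*Proof.* Let $W=\sum_{k<N}\gamma_k$. Taking traces in (4) yields
$$\operatorname{tr}B_N+\sum_{k<N}\|g_k\|^2/a_k\lesssim1+W,\tag{10}$$
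which proves the first inequality. For $\Lambda\ge1$, define
$$\Psi_k=\log\det(I+B_k+\Lambda g_kg_k^T),\qquad A=I+\bar B_k+\Lambda g_kg_k^T.$$
We pass from $\Psi_k$ to $\Psi_{k+1}$ in three stages.

First, $A\succeq\Lambda g_kg_k^T$, so
$$\Psi_k-\log\det A=\log(1+A^{-1}[g_k]/a_k)\le1/(\Lambda a_k).$$

Second, $A[s_k]=\ell_k^2(1+\Lambda c_k^2)$ and $A^{-1}[y_k^*]\ge(s_k^Ty_k^*)^2/A[s_k]$. Adding the last term of (4) to $A$ therefore multiplies the determinant by at least $1+\gamma_k\underline m/(1+\Lambda c_k^2)$.

Third, if $U\succeq I$, the function
$$g\mapsto\log\det(U+\Lambda gg^T)=\log\det U+\log(1+\Lambda U^{-1}[g])$$
is $\sqrt\Lambda$-Lipschitz. Taking $U=I+B_{k+1}$, we obtain
$$\Psi_{k+1}-\Psi_k\ge\log\Big(1+\frac{\gamma_k\underline m}{1+\Lambda c_k^2}\Big)-\frac1{\Lambda a_k}-\sqrt\Lambda\,\|y_k\|.$$

If $\Lambda c_k^2\le1$, concavity shows that the logarithm is at least $\kappa\gamma_k$, where $\kappa=\log(1+\underline m/2)$. If $\Lambda c_k^2>1$, then either $1/(\Lambda a_k)\ge1$, or Lemma 1 bounds $\ell_k$ below by a positive constant depending on $\Lambda$. Also $\|y_k\|\le\min\{2G,L\ell_k\}$. In every case,
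$$\kappa\gamma_k\le\Psi_{k+1}-\Psi_k+\frac{1+\kappa}{\Lambda a_k}+D_\Lambda\min\{1,\ell_k\}$$
for a constant $D_\Lambda$. Summing, and using (10) and $\Psi_0\ge0$, gives
$$W\lesssim\log(2+W+\Lambda)+\frac{1+W}{\Lambda}+D_\Lambda\sum_{k<N}\min\{1,\ell_k\}.$$
The hidden constant does not depend on $\Lambda$. Fix $\Lambda$ large enough to absorb the multiple of $W$ on the right. The logarithm is absorbed at the cost of an additive constant. ∎

**Theorem 1.** *Under (i), (ii) and (8), every run of Algorithm 1 satisfies*
$$\sum_{k<N}\tau_k^{3/4}\lesssim1+\Delta,\qquad\sum_{k<N}\tau_k^{1/3}\lesssim1+\sum_{k<N}\ell_k.\tag{11}$$
*If $\gamma_k=\tau_k$ for all $k$, then also*
$$\Big(\sum_{k<N}\tau_k^{1/2}\Big)^2\lesssim\Delta\Big(1+\sum_{k<N}\tau_k\Big).\tag{12}$$
*In particular, a constant floor gives $N\lesssim(1+\Delta)\tau^{-3/4}$, and the constant factor $\tau$ gives $N\lesssim\Delta+\sqrt{\Delta/\tau}$.*

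*Proof.* Let $S$ and $D$ be the sums of $1/a_k$ and $\delta_k/\sqrt{\tau_k}$ over any initial segment of the indices. By Lemma 2,
$$\min\{1,\ell_k\}\le(\delta_k/c_k)^{2/3}\lesssim(\delta_k/\sqrt{\tau_k})^{2/3}a_k^{-1/3}.$$
Lemma 3 and Hölder's inequality give $S\lesssim1+D^{2/3}S^{1/3}$, and hence $S\lesssim1+D$. This holds on every initial segment. Summation by parts with the nonincreasing weights $\sqrt{\tau_k}$ therefore gives
$$\sum\sqrt{\tau_k}/a_k\lesssim1+\sum\delta_k\lesssim1+\Delta.$$
Lemmas 1 and 2 also give $\sum\tau_ka_k\lesssim\Delta$. The first bound in (11) follows from $2\tau_k^{3/4}\le\sqrt{\tau_k}/a_k+\tau_ka_k$.

If $a_k\le1$, then $\tau_k^{1/3}\le1/a_k$. Otherwise Lemmas 1 and 2 give $\ell_k\gtrsim\sqrt{\tau_ka_k}$, and Young's inequality gives $\tau_k^{1/3}\le\sqrt{\tau_ka_k}+1/a_k$. Lemma 3 now proves the second bound in (11).

Finally, $(\sum\sqrt{\tau_k})^2\le(\sum\tau_ka_k)(\sum1/a_k)$, so (12) follows from (10). ∎

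**Corollary 1.** *Under (i) and (ii), an infinite run has $\liminf\|g_k\|=0$ in each of the following cases:*

- *$\sum\tau_k^{3/4}=\infty$;*
- *$\gamma_k=\tau_k$ for all $k$, and $\sum\tau_k^{1/2}=\infty$;*
- *$\sum\ell_k<\infty$ and $\sum\tau_k^{1/3}=\infty$.*

*Proof.* Otherwise (8) holds for all $N$, with some $\zeta>0$ and $G=\sqrt{2L\Delta}$. This contradicts (11) or, since $\tau_k\le\sqrt{\tau_k}$, (12). ∎

## 4 Worst-case examples

We now show that both exponents in (11) are sharp. We work in $\mathbb R^3$ and first treat the gradients and steplengths as data to be chosen. Lemma 4 describes one iteration. Lemma 5 builds a phase that can be repeated, and Lemma 6 constructs a function with these data.

In a single iteration we omit the index and mark the next iteration by a prime. Let $P=I-vv^T$, and regard $K=PHP$ as an operator on $v^\perp$. Let $\lambda\ge\beta>0$ be its eigenvalues, with corresponding orthonormal eigenvectors $e,u$.

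**Lemma 4.** *Let $0\ne\xi\perp v$ and $b<c$. Put $t=\bar C\|g\|^\mu$ and*
$$p=\frac{\xi-Pg}{t\ell+c},\qquad g'=\xi-b(v+p),\qquad w=-\frac{K\xi}{\|K\xi\|}.$$
*Then $s^Ty=(c-b)\ell$, $m=t+(c-b)/\ell$, and $v'=v\cos\phi+w\sin\phi$ for some $\phi\in(0,\pi)$. With $h=1/(\gamma m)$,*
$$hb=\|K\xi\|(\cot\phi+p^Tw),\qquad\|d'\|=\frac{\|K\xi\|}{\sin\phi},\qquad c'=\frac{K[\xi]+hb^2}{\|d'\|}.\tag{13}$$
*Let $\nu$ be a unit vector orthogonal to $v$ and $w$. Put $\tilde w=w\cos\phi-v\sin\phi$ and $q=w\cos\phi+p\sin\phi$. Then $\nu,\tilde w$ is an orthonormal basis of $v'^\perp$, and*
$$K'[z_1\nu+z_2\tilde w]=K[z_1\nu+z_2q]+z_2^2h\sin^2\phi.\tag{14}$$
*Moreover,*
$$\begin{gathered}
0\le\lambda'-h\sin^2\phi\le K[q]+K[\nu],\\
\frac{K[\nu]\,h\sin^2\phi}{\lambda'}\le\beta'\le K[\nu],\qquad\frac1{\beta'}\le\frac1\beta+\frac{1+\|p\|^2}h.
\end{gathered}\tag{15}$$

*Proof.* We have $y=(c-b)v+(t\ell+c-b)p$. Thus $s^Ty>0$, the shift in (3) equals $t$, and $y^*=m\ell(v+p)$. Formula (7) becomes
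$$H'[z]=K[Pz-(v^Tz)p]+h(v^Tz)^2.$$
For $z=g'$, the argument of $K$ is $\xi$. Hence $a'=K[\xi]+hb^2$ and $d'=-K\xi+(hb+p^TK\xi)v$. This proves (13) and (14).

The last inequality in (15) follows by applying the Cauchy–Schwarz inequality to
$$z=(Pz-(v^Tz)p)+(v^Tz)(v+p).$$
The others follow from the diagonal entries, trace and determinant of (14). ∎

We can also prescribe $\phi$ instead of $b$. Put $Y=\|K\xi\|(\cot\phi+p^Tw)$, which does not depend on $b$. The equation $hb=Y$ is solved by
$$m=\frac{t\ell+c}{\ell+\gamma Y},\qquad b=\gamma mY.\tag{16}$$

From now on, $M$ is a large number such that $\sqrt M$ is an integer power of $1/\rho$. The symbols $O,o,\sim,\asymp$ refer to $M\to\infty$. They are uniform in the iteration and in the scale $\varepsilon$ below, and their constants depend only on $\rho,\bar C,\mu$. At the end, $M$ is fixed in terms of $\rho,\bar C,\mu,\sigma,\eta$. By (16),
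$$\|g\|\sim1,\quad c=o(\ell),\quad\gamma Y=o(c)\quad\Longrightarrow\quad m\sim\bar C,\quad b=O(\gamma|Y|)=o(c).\tag{17}$$
In particular, the requirement $b<c$ then holds.

Let $(E_1,E_2,E_3)$ be a cyclic permutation of the coordinate basis. Let $0<\varepsilon\le M^{-18}$ and $\Gamma=2\max\{\bar C,1/\bar C\}$. Call an iteration *ready* for this frame and scale if
$$\|v-E_1\|\le M^{-1/2},\qquad\big|\|g\|-1\big|\le M^{-1/2},\qquad c\ge\varepsilon/2,\qquad\|d\|\ge M^2,$$
$$\frac1{2\Gamma}\le\beta\le\lambda\le2\Gamma^2,\qquad\frac1\Gamma\le K[\nu_0]\le\Gamma,$$
where $\nu_0$ is a unit vector orthogonal to $v$ and $E_2$.

Choose the integer $J\ge3$ with $M^{-16}<M^{2(J-1)}\varepsilon\le M^{-14}$. Let $T$ be the largest even integer not exceeding $M^{-2}\varepsilon^{-1/2}$. A *phase* has steps $j=0,\dots,j_*$, where $j_*=J-1+T$. Put
$$r_j=M^{2\max\{J-j,0\}}\varepsilon,\quad\psi_j=r_j^{3/4}\quad(j\ge1),\qquad\psi_0=1.$$
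The intended step lengths are
$$\bar\ell_0=M^2,\quad\bar\ell_1=M,\quad\bar\ell_j=\sqrt{r_j}\ \ (2\le j\le J),\quad\bar\ell_{J-1+i}=\sqrt{\varepsilon/i}\ \ (1\le i\le T).$$
Direct substitution gives, for $j\geq 1$,
$$\psi_j\le\psi_{j-1}\le\bar\ell_j/M,\qquad\sum_{j\ge1}\big(r_j+r_j^2/\psi_j^2\big)=O(1/M).\tag{18}$$

**Lemma 5.** *From a ready iteration, the data of a phase can be chosen with $\gamma_j=\varepsilon^2/\bar C$ for $j<j_*$ and $\gamma_{j_*}=1$, so that the following hold.*

*(a) Each $\alpha_j$ belongs to $\{1,\rho,\rho^2,\dots\}$, and*
$$\rho\bar\ell_j<\ell_j\le\bar\ell_j,\quad\|g_j\|\sim1,\quad b_j=o(c_j),\quad c_j+\|y_j\|\le\ell_j,\quad s_j^Ty_j>\gamma_j\|y_j\|^2.$$

*(b) We have $v_j=E_2+o(1)$ for $j=J,J+2,\dots$, and $v_j=E_1+o(1)$ for all other $j$.*

*(c) For $j\ge1$, $c_j\asymp\psi_{j-1}\varepsilon/r_j$.*

*(d) Iteration $j_*+1$ is ready for $(E_2,E_3,E_1)$ and every scale at most $\varepsilon$. It has $c_{j_*+1}=O(\varepsilon)$, and*
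$$\|d_{j_*+1}\|/\|d_j\|\in(1+o(1))\rho^{1/2+\mathbb Z}\qquad(J\le j\le j_*).$$

*Proof.* Take for $\alpha_j$ the largest admissible power of $\rho$ with $\ell_j\le\bar\ell_j$. We shall check that $\|d_j\|\ge\bar\ell_j$, which gives $\ell_j>\rho\bar\ell_j$. For $j\ge1$ and suitable signs of $u_j$, we prove (c) by induction together with
$$\lambda_j\sim r_j^{-2},\quad\beta_j\sim K_0[\nu_0],\quad u_j=\nu_0+O(1/M),\quad g_j=u_j+O(\psi_{j-1}),\quad\|g_j\|\sim1.\tag{19}$$
The constants of the induction hypothesis enter the corresponding conclusions only through terms that tend to zero. They therefore do not grow with $j$.

*The first step.* Take the unit vector $\xi$ in the direction $-K^{-1}PE_2$, so that $\nu=\nu_0$. Take the acute angle with $\sin\phi=\varepsilon/r_1$. Then
$$K[\xi]\asymp\|K\xi\|\asymp1,\qquad p=O(M^{-2}),\qquad Y=O(r_1/\varepsilon).$$
Hence (17) applies. It gives $b=O(\varepsilon r_1)$, $h\sim\varepsilon^{-2}$ and $hb^2=O(r_1^2)$.

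By (13), $c_1\asymp\varepsilon/r_1$ and $\|d_1\|\asymp r_1/\varepsilon\ge M^4$. By (15), $\lambda_1\sim r_1^{-2}$ and $\beta_1\sim K_0[\nu_0]$. Since
$$\lambda'(e'^T\nu)^2\le K'[\nu]=K[\nu],\tag{20}$$
we may choose $u_1=\nu_0+O(r_1)$. Also $\|g_1\|\sim1$, so (19) holds for $j=1$. Part (a) follows from $y_0=O(1)$ and $s_0^Ty_0\sim c_0\ell_0\ge\rho\varepsilon M^2/2$.

*The steps $1\le j<j_*$.* Take $\xi=u-\psi_je$, and put $\chi=\beta/(\lambda\psi_j)=O(r_j)$. Then $w$ and $\nu$ are the normalizations of $e-\chi u$ and $u+\chi e$. By (18), (19) and (c),
$$\|K\xi\|\sim\frac{\psi_j}{r_j^2},\quad K[\xi]\sim\frac{\psi_j^2}{r_j^2},\quad K[\nu]\le\beta+O\Big(\frac{r_j^2}{\psi_j^2}\Big),\quad\|p\|+\frac c\ell=O(1/M).$$

For $j\le J-2$, take the acute angle with $\sin\phi=\varepsilon/r_{j+1}$. These angles and the first one sum to $O(M^{-2})$, so (b) holds through index $J-1$.

For $j\ge J-1$, alternate between the targets $E_2$ and $\tilde E_1$, beginning with $E_2$. Here $\tilde E_1$ is the unit vector near $E_1$ that is orthogonal to $E_2$ and $\nu_0$. The current $v$ is within $o(1)$ of the other target, and $u=\nu_0+o(1)$. We can therefore choose the sign of $e$ so that $e$ is within $o(1)$ of the new target. Choose $\phi$ so that $v'$ is the normalized projection of this target onto $\nu^\perp$. Then $v'$ is within $O(1/M)$ of the target, and $\phi=\pi/2+o(1)$. This proves (b).

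In both cases,
$$\sin\phi\sim\varepsilon/r_{j+1},\qquad\cot\phi+p^Tw=o(r_j/\varepsilon),\qquad K[q]=o(r_{j+1}^{-2}).$$
The last estimate uses $r_{j+1}=r_j/M^2$ in the first case and $q=o(1)$ in the second. Consequently $\gamma Y=o(\psi_j\varepsilon/r_j)=o(c_j)$. By (17),
$$h\sim\varepsilon^{-2},\qquad b=o(\psi_j\varepsilon/r_j),\qquad hb^2=o(\psi_j^2/r_j^2).$$
Now (13), (15) and (20) give
$$c_{j+1}\sim\psi_j\varepsilon/r_{j+1},\qquad\lambda_{j+1}\sim r_{j+1}^{-2},\qquad\|d_{j+1}\|\sim\frac{\psi_j}{r_j^2\sin\phi},\tag{21}$$
$$\beta_{j+1}\le\beta_j+O(r_j^2/\psi_j^2),\qquad\beta_{j+1}^{-1}\le\beta_j^{-1}+O(r_j^2),\qquad u_{j+1}=u_j+O(r_j).$$
Summing the last three estimates by (18) proves the claims about $\beta$ and $u$ in (19). Also $\|g_{j+1}-u_{j+1}\|\le2\psi_j$ and $\|d_{j+1}\|\ge1\ge\bar\ell_{j+1}$. This closes the induction. Part (a) follows from
$$\|y_j\|=O(\psi_{j-1})=O(\ell_j/M),\qquad\frac{\|y_j\|^2}{s_j^Ty_j}=O\Big(\frac{r_j}{M\varepsilon}\Big).\tag{22}$$

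*The last step.* Since $T$ is even, $v=\tilde E_1+O(1/M)$, and we may take $e=E_2+O(1/M)$. Choose
$$\gamma=1,\qquad b=0,\qquad\xi=u-\psi e,\qquad\psi\in[\varepsilon,\varepsilon/\rho)\cap\varepsilon^{3/4}\rho^{1/2+\mathbb Z}.$$
As before, $p=O(1/M)$ and (22) holds. Since $r_{j_*}=\varepsilon$, this proves (a).

Put $\chi=\beta/(\lambda\psi)=O(\varepsilon)$. By (13), $\cot\phi=-p^Tw$, and
$$v'=E_2+O(1/M),\qquad c'\sim\psi+\chi,\qquad\|d'\|\sim\psi/\varepsilon^2,\qquad\|g'\|=1+O(\varepsilon^2).$$
Moreover, $q=(p^T\nu)\nu\sin\phi$ and $h\sim1/\bar C$. By (14), the matrix of $K'$ in the basis $\nu,\tilde w$ is $\operatorname{diag}(K[\nu],1/\bar C)+o(1)$, where
$$\beta\le K[\nu]\le\beta+\frac{\beta^2}{\lambda\psi^2}\le\Gamma+\Gamma^2+o(1).$$
A unit vector orthogonal to $v'$ and $E_3$ equals $\pm\tilde w+o(1)$. The new iteration is therefore ready.

Finally, for $j\ge J$, (21) gives $\|d_j\|\sim r_{j-1}^{-5/4}$. This number lies in $\varepsilon^{-5/4}\rho^{\mathbb Z}$, whereas $\psi/\varepsilon^2$ lies in $\varepsilon^{-5/4}\rho^{1/2+\mathbb Z}$. This proves (d). ∎

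We also need an *endless phase*. Keep $r_1,\dots,r_J$ and $\bar\ell_0,\dots,\bar\ell_J$, but let $\psi_j=r_j^{2/3}$ for all $j\ge1$. For $j\ge J$, allow any continuation with
$$(1-1/M)\psi_j\le\psi_{j+1}\le\psi_j,\qquad\sum_{j\ge J}\psi_j\le1/M,\tag{23}$$
and put $\bar\ell_j=\varepsilon^{-1/6}\psi_j$ and $\gamma_j=r_j^2/\bar C$.

Then (18) still holds. Indeed, $r_j^2/\psi_j^2=\psi_j$ and $\varepsilon^{-1/6}\ge M^3$, and $M^{7/3}r_j^{2/3}\le r_j^{1/2}$ because $r_j\le M^{-14}$. The induction above used the $\psi_j$ only through (18). It therefore proves (a)–(c) for all $j$, with $\varepsilon$ read as $r_j\sim r_{j+1}$ in the steps $j\ge J$.

To reach the first ready iteration, let $x_0=0$, $B_0=I$, $\varepsilon_0=M^{-18}$ and $k_0\ge1$. Prescribe
$$g_k=-\Big(1+\frac{k_0-k}{Mk_0}\Big)E_1\qquad(0\le k\le k_0).$$
For $k<k_0$, take $\alpha_k=1$ and $\gamma_k=1$, except that $\gamma_{k_0-1}=\varepsilon_0^2/\bar C$. By induction, $B_{k+1}=\operatorname{diag}(\gamma_km_k,1,1)$ with $m_k\sim\bar C$ and $\ell_k\asymp1$. These steps have $s_k^Ty_k>\|y_k\|^2$ and $b_k:=-g_{k+1}^Tv_k\in(0,c_k)$. Iteration $k_0$ has $K=I$, $c=1$ and $\|d\|\sim\varepsilon_0^{-2}$, so it is ready.

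A *trajectory* consists of this initial segment followed by one of the following:

- finitely or infinitely many consecutive phases, with scales $\varepsilon_l/2\le\varepsilon_{l+1}\le\varepsilon_l$;
- one endless phase of scale $\varepsilon_0$.

Below, $D$ denotes constants that depend only on $\rho,\bar C,\mu,\sigma,\eta$ and $k_0$. By Lemma 5, the first two steps of a finite phase have $\delta_j\le D\varepsilon$. The steps $2\le j\le J$ have $\delta_j\le D\varepsilon r_j^{1/4}$, and the remaining steps have $\delta_{J-1+i}\le D\varepsilon^{5/4}i^{-1/2}$. Counting the initial segment in phase $0$, we obtain
$$\sum_{k\in\text{phase }l}\delta_k\le D\varepsilon_l,\qquad\text{number of steps in phase }l\ \ge\ \varepsilon_l^{-1/2}/D.\tag{24}$$

**Lemma 6.** *Suppose that a trajectory has $\gamma_k\ge\tau_k$ throughout, and let $X$ be the closure of its set of iterates. Consider rule (5), or rule (6) with $\sigma<1/3$. There is a function $f$ with $D$-Lipschitz gradient, and for rule (5) there are numbers $\omega_k>0$, such that Algorithm 1 follows the trajectory and*
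$$f(x)\ge f_0-\sum_k\delta_k-1+\operatorname{dist}(x,X)^2\qquad(x\in\mathbb R^3).\tag{25}$$

*Proof. Function values.* For rule (5), put
$$\omega_k=s_k^Ty_k/\gamma_k-\|y_k\|^2>0,\qquad f_k-f_{k+1}=\delta_k.$$
For rule (6), put
$$f_k-f_{k+1}=\Big(b_k+\frac{2+\gamma_k}6(c_k-b_k)\Big)\ell_k.$$
This lies between $(1/3-o(1))\delta_k$ and $\delta_k$. In either case the rule returns $\gamma_k$, and $\sigma\delta_k\le f_k-f_{k+1}\le\delta_k$. The prescribed steps therefore satisfy (2).

*Reference values.* We claim that
$$C_k-f_k\le D\ell_k^2\qquad(k\ge k_0).\tag{26}$$
Since $C_{k+1}-f_{k+1}\le\eta(C_k-f_k+\delta_k)$, we have $C_k-f_k\le\sum_{i<k}\eta^{k-i}\delta_i$. Each phase has at least $M$ steps, and we may assume $\eta^M\le1/4$. By (24), this sum is at most $D\varepsilon_l$ at the steps $j\le J$ of phase $l$. These steps have $\bar\ell_j^2\ge\varepsilon_l$, so (26) holds there.

At step $J-1+i$, the inequality $\delta_k\le\ell_k^2$ bounds the sum by
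$$D\eta^{i-1}\varepsilon_l+\sum_{1\le i'<i}\eta^{i-i'}\varepsilon_l/i'\le D\varepsilon_l/i.$$
For an endless phase, (26) follows in the same way from (23), once $\eta<(1-1/M)^2$.

*Trial points.* Let $\mathbf 1=(1,1,1)^T$. Every step follows a positive coordinate axis up to $o(1)$, so $\mathbf 1^Tv_k\ge1/2$. Let $z=x_k+Rv_k$ be a trial point that precedes the prescribed one. Then $k\ge k_0$, $R\ge\ell_k/\rho$ and $R\in\rho^{\mathbb Z}\|d_k\|$. We claim that
$$R=O(\|z-x_i\|)\qquad\text{for every }i.\tag{27}$$
For $i\le k$, this follows from $\mathbf 1^T(z-x_i)\ge R/2$.

Let $i>k$, and let $E$ be the axis of step $k$. Let $S$ be the total length of steps $k,\dots,i-1$, and let $S'$ be the length of those that follow another axis. Taking inner products with $\mathbf 1$ and $\mathbf 1-E$ gives
$$|R-S|+S'\le4\|z-x_i\|+o(R+S).$$
It therefore suffices to show that $R=O(|R-S|+S')$. Let $N'$ be the number of phases that begin at one of the steps $k+1,\dots,i-1$. The first step of a phase has length $\asymp M^2$, and its other steps have total length $O(M)$. There are three cases.

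1. Suppose $N'=0$. The steps after $k$ with phase index below $J$ have total length $O(\ell_k/M)$. Every other later step along $E$ immediately follows a step along another axis that is at least $\rho$ times as long. Hence $S\le(\rho+o(1))R+(1+1/\rho)S'$, which suffices.

2. Suppose $N'=1$ and the new phase begins along $E$. Then step $k$ has phase index at least $J$, and $S$ is asymptotic to the length of the first step of the new phase. Lemma 5(d) gives $R/S\in(1+o(1))\rho^{1/2+\mathbb Z}$, so $R=O(|R-S|)$.

3. Otherwise at least half of the $N'$ first steps follow another axis, because the axes cycle. Hence $S=O(S')$, which suffices.

This proves (27).

*Interpolation.* For $i<k$, put $S=\ell_i+\dots+\ell_{k-1}$. Then $S\le4\|x_k-x_i\|$. Every step has $\|y\|=O(\ell)$ and $\delta=O(\ell^2)$, so summation gives
$$\|g_k-g_i\|=O(S),\qquad|f_k-f_i-g_i^T(x_k-x_i)|=O(S^2).$$
The same bounds follow with $i$ and $k$ exchanged.

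We use the Whitney–Glaeser theorem (see [3]). It states that if these two differences are at most $W\|x_k-x_i\|$ and $W\|x_k-x_i\|^2$ for all pairs, then some $F\in C^1(\mathbb R^3)$ has the prescribed values and gradients. The Lipschitz constant $L_1$ of $\nabla F$ is at most an absolute multiple of $W$.

We also use Stein's regularized distance [14, Chapter VI, Theorem 2]. This is a function $\Theta$ comparable to $\operatorname{dist}(\cdot,X)$ and smooth outside $X$, for which $\|\nabla\Theta\|$ and $\operatorname{dist}(\cdot,X)\|\nabla^2\Theta\|$ are bounded. All the constants are absolute. Thus $\Theta^2$ has a Lipschitz gradient and vanishes to first order on $X$.

Put $f=F+A\Theta^2$. This function has the prescribed data. At a trial point as above, $F(z)\ge f_k-(1+L_1/2)R^2$, because $c_k\le\ell_k\le R$. By (26) and (27), a sufficiently large constant $A$ gives $f(z)>C_k$ at all such points. They are all rejected, so the algorithm takes exactly the prescribed steps.

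Finally, if $\operatorname{dist}(x,X)=r$, then $F(x)\ge\inf_kf_k-2r-L_1r^2/2$. Increasing $A$ gives (25). ∎

In the two theorems below, $n\ge3$, $x_0=0$ and $B_0=I$, and the parameters $\sigma,\rho,\eta,\bar C,\mu$ are given. The factors come either from rule (5), with a positive sequence $\omega_k$ chosen together with $f$, or from rule (6), with $\sigma<1/3$. It suffices to treat $n=3$, since we can add the squares of the remaining variables to $f$.

**Theorem 2.** *There are $L,\tau_*,\Delta_*,\kappa>0$, depending only on the parameters, with the following property. For every constant floor $\tau\le\tau_*$ and every $\Delta\ge\Delta_*$, some function with bounded level sets satisfies (i) and (ii) and makes Algorithm 1 produce*
$$\tfrac12\le\|g_k\|\le2\qquad\text{for all }k\le\kappa\Delta\tau^{-3/4}.$$

*Proof.* Take $\tau_*=\varepsilon_0^2/\bar C$, $k_0=1$ and $\varepsilon_{l+1}=\max\{\varepsilon_l/2,\sqrt{\bar C\tau}\}$. All factors then lie in $[\tau,1]$. End the trajectory after $N_0$ phases of scale $\sqrt{\bar C\tau}$.

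By (24) and (25), the function of Lemma 6 has bounded level sets and satisfies $f_0-\inf f\le D(1+N_0\sqrt\tau)$. Put $\Delta_*=2D$ and $N_0=\lfloor\Delta/(2D\sqrt\tau)\rfloor$. By (24), each of the last $N_0$ phases has at least a constant times $\tau^{-1/4}$ steps. ∎

Theorem 2 matches Theorem 1 in both $\tau$ and $\Delta$.

**Theorem 3.** *Let the floors be nonincreasing.*

*(a) If $\sum\tau_k^{3/4}<\infty$, there is a function satisfying (i) and (ii) on which Algorithm 1 has $\|g_k\|\ge1/2$ for all $k$.*

*(b) If $\sum\tau_k^{1/3}<\infty$, there is such a function with bounded level sets for which also $\sum\|s_k\|<\infty$. The iterates then converge to a nonstationary point.*

*By Corollary 1, each summability condition is also necessary for its conclusion.*

*Proof.* (a) Choose $k_0$ with $\bar C\tau_{k_0-1}\le\varepsilon_0^2$. Let phase $l$ begin at iteration $k_l$, and put
$$\varepsilon_{l+1}=\max\Big\{\varepsilon_l/2,\sqrt{\bar C\tau_{k_{l+1}}}\Big\}.$$
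Then the scales are nonincreasing, and $\gamma_k\ge\tau_k$ throughout.

Suppose that the second term attains the maximum. Then phase $l$ has at least $\varepsilon_{l+1}^{-1/2}/D$ steps, each with $\tau_k\ge\varepsilon_{l+1}^2/\bar C$. Whichever term attains it, we therefore have
$$\varepsilon_{l+1}\le\varepsilon_l/2+D\sum_{k\in\text{phase }l}\tau_k^{3/4}.$$
Hence $\sum\varepsilon_l<\infty$. By (24) and (25), the function of Lemma 6 is bounded below.

(b) Choose $k_0$ with $\sum_{k\ge k_0-1}(\bar C\tau_k)^{1/3}\le\varepsilon_0^{2/3}$. Use an endless phase with
$$\psi_{j+1}=\max\{(1-1/M)\psi_j,\ (\bar C\tau_{k_0+j+1})^{1/3}\}\qquad(j\ge J).$$
This sequence is nonincreasing, and $\sum_{j\ge J}\psi_j\le2M\varepsilon_0^{2/3}\le1/M$. Thus (23) holds, and no factor falls below its floor. Since $\sum\bar\ell_j<\infty$, the path has finite length, $X$ is compact and $\sum\delta_k<\infty$. Lemma 6 completes the proof. ∎

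**Remark 2.** Adaptivity can be worse than both extreme choices of the factor. On the functions of Theorem 2, with $\Delta$ and the tolerance fixed, the choices $\gamma_k\equiv\tau$ and $\gamma_k\equiv1$ need only $O(\tau^{-1/2})$ and $O(1)$ iterations. Likewise, let $\tau_k=(k+1)^{-a}$ with $4/3<a\le2$. Both $\gamma_k=\tau_k$ and $\gamma_k=1$ then give $\liminf\|g_k\|=0$ under (i) and (ii), while the adaptive rules can fail.

**Remark 3.** In the examples, the projection onto $[\tau_k,1]$ never changes the value of (5) or (6). Theorem 3(b) therefore shows that the convergence theorem of [13], with its arbitrary $\omega_k>0$, becomes false if the floor is removed. The function values decrease monotonically, and the examples include the Armijo search $\eta=0$.

## 5 Conclusions

For factors ranging over $[\tau,1]$, the worst-case cost of the modified BFGS method grows as $\tau^{-3/4}$ in each fixed dimension $n\ge3$, compared with at most $\tau^{-1/2}$ for the constant factor $\tau$. For functions that are bounded below and have a Lipschitz gradient, the fixed floor can be replaced by a nonincreasing sequence exactly when $\sum\tau_k^{3/4}=\infty$.

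Two questions remain open here. The examples for rule (5) use the freedom in $\omega_k$, and we do not claim them for the choice $\omega_k=|s_k^Tg_{k+1}|$ made in the experiments of [2, 13]. Also, the iterates in Theorem 3(a) are unbounded. With bounded level sets we have proved convergence when $\sum\tau_k^{3/4}=\infty$ and possible failure when $\sum\tau_k^{1/3}<\infty$, but we have not settled the floors between these two conditions.

## References

[1] K. Amini, S. Bahrami, S. Amiri, A nonmonotone modified BFGS algorithm for nonconvex unconstrained optimization problems, *Filomat* **30** (2016) 1283–1296.

[2] N. Andrei, An adaptive scaled BFGS method for unconstrained optimization, *Numer. Algorithms* **77** (2018) 413–432.

[3] D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* **274** (2018) 3003–3032.

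[4] M.C. Biggs, A note on minimization algorithms which make use of non-quadratic properties of the objective function, *J. Inst. Math. Appl.* **12** (1973) 337–338.

[5] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* **26** (1989) 727–739.

[6] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* **20** (2010) 2833–2852.

[7] Y.H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* **13** (2002) 693–701.

[8] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[9] L. Ding, Q. Jin, J. Yang, B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

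[10] Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, *Adv. Neural Inf. Process. Syst.* **37** (2024) 16810–16851.

[11] D.H. Li, M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *J. Comput. Appl. Math.* **129** (2001) 15–35.

[12] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.* **147** (2014) 253–276.

[13] P. Ostovari, K. Amini, An enhanced BFGS framework with nonmonotone line search for nonconvex unconstrained optimization, *J. Math. Model.* (2026), doi:10.22124/jmm.2026.34273.3179.

[14] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[15] Y. Yuan, A modified BFGS algorithm for unconstrained optimization, *IMA J. Numer. Anal.* **11** (1991) 325–332.

[16] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* **14** (2004) 1043–1056.
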